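# Thumbtack Reference Codes and Hidden Convexity in Radar STAP Code Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—De Maio *et al.* design codes for space-time adaptive processing (STAP) by semidefinite relaxation, under two accuracy constraints and a constraint of similarity to a reference code. Their method may lose optimality in one rank-two case. We ask whether the ambiguity function of the reference code decides when this case can occur. The disturbance is assumed stationary from pulse to pulse, with an analytic, positive definite spectral matrix. Under a nondegeneracy condition on the spectrum, we prove that the relaxation has a unique solution, of rank one, for all feasible accuracy thresholds once the required squared correlation with the reference code is at least $K\sigma_0^{1/3}$. Here $\sigma_0$ is the peak ambiguity sidelobe, and the constant $K$, which we do not evaluate, is independent of the code length. The exponent $1/3$ is optimal, and low autocorrelation sidelobes alone do not suffice. Under a nonflatness condition on the spectrum, and with some positive exponent in place of $1/3$, exactness extends to constraints on the joint angle-Doppler Cramér–Rao bounds, with known or unknown target amplitude.

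**Index Terms**—Ambiguity function, Cramér–Rao bound, hidden convexity, semidefinite programming relaxation, space-time adaptive processing (STAP), waveform design.

## I. INTRODUCTION

Radar code design often imposes similarity to a reference code, so that the optimized waveform inherits a good ambiguity function [1], [2]. In [3], De Maio, De Nicola, Huang, Palomar, Zhang, and Farina combine this requirement with constraints on energy and on temporal and spatial Doppler accuracy. They relax the problem to a semidefinite program (SDP) and recover an optimal code through the decompositions of [4], [5]. The exception is their Subcase 3.2, in which the SDP solution has rank two and every constraint is active. They find it rare in simulation. Moreover, each of their Cramér–Rao bounds (CRBs) treats all other target parameters as known, because they regard the joint bounds as intractable.

Ai, Liang, and Yuan [6] later gave a necessary and sufficient tightness test for four complex constraints. It is applied to a computed primal-dual solution, one instance at a time. Guarantees available in advance cover Toeplitz forms [7], certain diagonal and random problems [8], forms with enough symmetry [9], and small perturbations of suitable exact instances [10]. In STAP design, however, the temporal accuracy and similarity matrices are not Toeplitz, and the data have no such symmetry in general. Problems built from a fixed number of quadratic forms are polynomially solvable by real algebraic methods [11], but these say nothing about the relaxation. Recent work on joint detection and CRB design under similarity uses iterative methods aimed at good solutions [12].

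In rank-based analyses, similarity counts as one more constraint, and therefore as an obstacle to exactness. We ask whether it can instead be the cause of exactness: *does a reference code with a thumbtack ambiguity function force the relaxation to be tight?*

Let $N$ be the code length, $\delta_\epsilon$ the required squared correlation with the reference code, and $\sigma_0$ the peak ambiguity sidelobe of that code. For stationary disturbance with an analytic, positive definite spectrum, we prove the following.

- If the spectrum is nondegenerate (condition A1 below), then $\delta_\epsilon\ge K\sigma_0^{1/3}$ excludes Subcase 3.2 for all accuracy thresholds at once. For most binary reference codes, $\delta_\epsilon\ge K(\log N/N)^{1/3}$ suffices.
- If the spectrum is nonflat (condition A2), then $\delta_\epsilon\ge K\sigma_0^{\gamma}$, for some $\gamma>0$, makes the relaxation exact for the joint CRB constraints as well.
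- The cube-root law is sharp up to a constant. Also, there are reference codes with vanishing autocorrelation sidelobes for which a gap persists at a fixed $\delta_\epsilon$.

Thus, for long thumbtack codes, even a weak similarity requirement makes the relaxation exact. The constants depend on the spectrum and are not computed, so we make no claim about a particular short code.

Section II sets up the model. Section III gives the exactness theorems, and Section IV gives the converse. Section V concludes, and the proofs are in the Appendix.

### A. Notation

The symbols $\dagger$, $\otimes$, and $\odot$ denote conjugate transpose, Kronecker product, and entrywise product, and $j=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $u_+=\max(u,0)$. Vectors in $\mathbb C^N$ are indexed by $0,\dots,N-1$ and extended by zero. Frequencies lie on $\mathbb R/\mathbb Z$, and $\hat x(f)=\sum_nx(n)e^{-j2\pi fn}$. The (block) Toeplitz matrix $\mathcal T(\phi)$ has entries $\int\phi(f)e^{j2\pi f(n-n')}df$ for $0\le n,n'<N$.

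Positive constants $K$ (large) and $\kappa$ (small) may change from line to line. They depend only on the disturbance spectrum and the target cell, never on $N$, the codes, or the thresholds.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

As in [3], there are $M\ge2$ channels and $N\ge3$ pulses. A unit norm code $c$ produces the target return $\alpha p$, where $p=(c\odot p_t)\otimes p_s$ and

$$p_t(n)=N^{-1/2}e^{j2\pi nf_t},\qquad p_s(m)=M^{-1/2}e^{j2\pi mf_s},\quad 0\le m<M.$$

The disturbance is circular Gaussian, with a covariance that does not depend on $c$. Throughout, we assume this covariance is $\mathcal T(S)$, where the $M\times M$ matrix $S(f)\succ0$ is real-analytic on $\mathbb R/\mathbb Z$. Put $\mathbf M=\mathcal T(S)^{-1}$. Demodulation by $p_t$ only translates $S$, so we take $f_t=0$.

The vectors $p_s$ and $\dot p_s=\partial p_s/\partial f_s$ are linearly independent. Define

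$$r(f)=p_s^\dagger S^{-1}(f)p_s,\qquad r_s(f)=\dot p_s^\dagger S^{-1}(f)\dot p_s .$$

Each exactness theorem uses one of the following conditions.

**A1 (nondegeneracy).** For each $w\in[0,1]$, the function $(1-w)r+wr_s$ has a negative second derivative at all its global maximizers.

**A2 (nonflatness).** The function $\operatorname{tr}(ZS^{-1}(f))$ is nonconstant for every nonzero $Z\succeq0$ with range in $\operatorname{span}\{p_s,\dot p_s\}$.

Failure of A1 requires three derivatives to vanish together, with only the two unknowns $w,f$ available.

Condition A2 holds, for example, in the clutter ridge model $S=S_0+P(f)h(f)h(f)^\dagger$. Here $S_0\succ0$ represents noise and jamming, $h(f)$ is the steering vector at spatial frequency $f$, and the analytic clutter spectrum $P\ge0$ has a null but is not identically zero. Indeed, by the matrix inversion lemma, constancy would force $ZS_0^{-1}h(f)\equiv0$, and hence $Z=0$.

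### A. Accuracy Constraints

Let $D=[p,\ \partial p/\partial f_t,\ \partial p/\partial f_s]$ and $G=D^\dagger\mathbf MD$, with indices $0,1,2$. This Gram matrix is a linear function $G(C)$ of $C=cc^\dagger$. Its diagonal entries are the forms $c^\dagger Rc$, $c^\dagger R_tc$, and $c^\dagger R_sc$ of [3]. The output signal-to-interference-plus-noise ratio is $|\alpha|^2G_{00}$.

The Fisher information form is $2|\alpha|^2u^\dagger Gu$, with $u=(d\alpha/\alpha,df_t,df_s)^T$. Eliminating a nuisance parameter amounts to minimizing over its coordinate. Upper bounds on the two CRBs therefore read

$$u^\dagger Gu\ge\delta_t\quad(u\in\mathcal U_t),\qquad u^\dagger Gu\ge\delta_s\quad(u\in\mathcal U_s),\tag{1}$$

with the following sets, where $x$ ranges over $\mathbb R$ and $z$ over $\mathbb C$.

| Type of bound | $\mathcal U_t$ | $\mathcal U_s$ |
|---|---|---|
| Other parameters known, as in [3] | $(0,1,0)$ | $(0,0,1)$ |
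| Joint, $\alpha$ known | $(0,1,x)$ | $(0,x,1)$ |
| Joint, $\alpha$ unknown | $(z,1,x)$ | $(z,x,1)$ |

The distinction matters. A code supported on the last pulse has $c^\dagger R_tc>0$, yet it carries no information about $f_t$ when $\alpha$ is unknown.

Call a set $\mathcal K$ of $3\times3$ Hermitian matrices *admissible* if it is closed, convex, and stable under addition of positive semidefinite matrices. Each version of (1) defines such a set. We consider the general problem

$$\text{GP:}\quad\max_c\ G_{00}(cc^\dagger)\quad\text{s.t.}\quad\|c\|=1,\quad G(cc^\dagger)\in\mathcal K,\quad\|c-c_0\|^2\le\epsilon,$$

where $\|c_0\|=1$ and $0<\epsilon<2$. Put $\delta_\epsilon=(1-\epsilon/2)^2\in(0,1)$, $C_0=c_0c_0^\dagger$, and

$$\mathcal S=\{C\succeq0:\ \operatorname{tr}C=1,\ \operatorname{tr}(CC_0)\ge\delta_\epsilon\}.$$

The relaxation is

$$\text{RGP:}\quad\max_C\ G_{00}(C)\quad\text{s.t.}\quad C\in\mathcal S,\quad G(C)\in\mathcal K .$$

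Each constraint in (1) says that a quadratic polynomial in at most three real variables is nonnegative. It is thus a linear matrix inequality, and RGP is an SDP in all three cases. For the first row of the table, GP and RGP are the problems QP and REQP of [3].

We call the relaxation *exact* if it has a unique solution and that solution has rank one.

### B. The Reference Code

The sampled ambiguity function of $c_0$ and its peak sidelobe are

$$\chi(k,l)=\sum_nc_0(n)c_0^*(n-k)e^{j2\pi ln/N},\qquad\sigma_0=\max_{(k,l)\ne(0,0)}|\chi(k,l)|,$$

where $|k|<N$ and $0\le l<N$.

We use low sidelobes only through their effect on the spectrogram. For an integer $L\ge1$, let $g$ be the unit norm window proportional to $(L-|n|)_+$, and put $x_m(n)=g(n-m)x(n)$ for $m\in\mathbb Z$. Then

$$\sum_m\int\hat x_m(f)^*\,\hat y_m(f)\,df=x^\dagger y.\tag{2}$$

Let $e(m,f)=|\hat x_m(f)|^2$ for $x=c_0$. Let $w_J$ be the $N$-periodization of $(1-|m|/J)_+$, and define

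$$E=\sum_mw_J(m-m_0)\,e(m,f).$$

For $\sigma\ge1/N$, we call $c_0$ *$\sigma$-spread* if

$$|E-J/N|\le J/(2N)+2\sigma L\tag{3}$$

for all integers $1\le J,L\le N$, all $m_0\in\mathbb Z$, and all $f$.

*Proposition I:* 1) Every unit norm code is $\sigma_0$-spread. 2) For an absolute constant $K$, all but a fraction $1/N$ of the codes in $\{\pm N^{-1/2}\}^N$ are $(K\log N/N)$-spread.

*Proof:* See Appendix A.

## III. SOLUTION TO THE OPTIMIZATION PROBLEM

For $m\in\mathbb Z$, let $t_m$ be the point of $[0,1]$ closest to $m/N$. Put $T=\operatorname{diag}(t_0,\dots,t_{N-1})$ and

$$V_0=I\otimes p_s,\qquad V_1=T\otimes p_s,\qquad V_2=I\otimes\dot p_s.$$

The possible Lagrangian matrices are

$$A=\sum_{i,i'=0}^2Y_{i'i}V_i^\dagger\mathbf MV_{i'},\qquad Y\succeq0,\quad\operatorname{tr}Y=1.\tag{4}$$

For such a matrix, define $B=\lambda_{\max}(A)I-A$ and

$$\Delta(A)=\max\{|x^\dagger c_0|^2:\ \|x\|=1,\ Bx\in\operatorname{span}\{c_0\}\}.$$

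This quantity bounds the similarity attainable in the "hard case" of the trust-region problem [13].

*Lemma I:* Let $\mathcal K$ be admissible and RGP feasible. If $\Delta(A)<\delta_\epsilon$ for every matrix (4), then RGP is exact, and GP has the unique solution

$$\bar c=\frac{(\nu I-A)^{-1}c_0}{\|(\nu I-A)^{-1}c_0\|}\tag{5}$$

for some matrix (4) and some $\nu>\lambda_{\max}(A)$. For QP, only diagonal $Y$ need be considered.

*Proof:* See Appendix B.

The resolvent form (5) is familiar from design without accuracy constraints [1]. Our task is to bound $\Delta(A)$ uniformly over the unknown multiplier $Y$. To this end, associate with $A$ the time-frequency function

$$a(t,f)=\operatorname{tr}\big(YH_t^\dagger S^{-1}(f)H_t\big),\qquad H_t=[p_s,\ tp_s,\ \dot p_s],\quad0\le t\le1.$$

Let $a_\star$ be its maximum, and put $b=a_\star-a$.

*Lemma II:* Let $\max_i|Y_{1i}|\le\rho\le1$ and $\sigma\ge1/N$. Suppose the window parameter $L$ satisfies

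$$\sigma L\le1/20,\qquad\sigma\rho L^3\le1,\tag{6}$$

and put $\eta=L^{-2}$. Then $|\lambda_{\max}(A)-a_\star|\le K\eta$, and every $x\in\mathbb C^N$ satisfies

$$\sum_m\int b(t_m,f)|\hat x_m(f)|^2df\le x^\dagger Bx+K\eta\|x\|^2.\tag{7}$$

If, in addition, $c_0$ is $\sigma$-spread, then for every $\theta\ge\eta$,

$$\Delta(A)\le K\left[\frac{\eta^2}{\sigma}\Phi(\theta)^2+\theta\,\Phi(\theta)\right],\qquad\Phi(\theta)=\sum_m\int\frac{e(m,f)\,df}{b(t_m,f)+\theta}.\tag{8}$$

*Proof:* See Appendix C.

We can now state the two main results.

**Theorem I:** Assume A1. There is a constant $K$ such that, if $c_0$ is $\sigma$-spread and

$$\delta_\epsilon\ge K\sigma^{1/3},$$

then REQP is exact for every pair $(\delta_t,\delta_s)$ for which it is feasible. In particular, Subcase 3.2 does not occur.

*Proof:* See Appendix D.

**Theorem II:** Assume A2. There are constants $K,\gamma>0$ such that, if $c_0$ is $\sigma$-spread and $\delta_\epsilon\ge K\sigma^\gamma$, then RGP is exact for every admissible $\mathcal K$ for which it is feasible. This includes the joint CRB constraints, with known or unknown $\alpha$.

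*Proof:* See Appendix E.

By Proposition I, both theorems apply with $\sigma=\sigma_0$ for every reference code. They also apply with $\sigma=K\log N/N$ for all but a fraction $1/N$ of binary codes. Under either theorem, the optimal code is the principal eigenvector of the relaxed solution, with its phase chosen so that $\bar c^\dagger c_0>0$.

The cube root has an informal explanation. Near its maximum, $a$ typically falls linearly in time and quadratically in frequency, so the region $\{b\le\eta\}$ has area of order $\eta^{3/2}$. A code with sidelobes $\sigma$ must place energy in that region once $\eta^{3/2}$ exceeds a multiple of $\sigma$. A solution of $Bu=c_0$ then has $\|u\|^2\gtrsim\sigma/\eta^2\approx\sigma^{-1/3}$, while $u^\dagger c_0$ stays bounded.

## IV. OCCURRENCE OF A DUALITY GAP

We now show that Theorem I is sharp within the STAP model. Choose an invertible matrix $W$ that maps $p_s$ and $\dot p_s$ to the first two coordinate vectors, and set

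$$S^{-1}(f)=W^\dagger\operatorname{diag}\left(\tfrac54-\cos2\pi f,\ \tfrac54-\sin2\pi f,\ 1,\dots,1\right)W.\tag{9}$$

This disturbance mixes two first-order autoregressive processes with $M-2$ white ones. Every function appearing in A1 or A2 is a constant plus a nonzero sinusoid, so both conditions hold.

We say that $c_0$ *admits a gap at $\delta_\epsilon$* if there are $\delta_t,\delta_s>0$ for which:

- QP is strictly feasible;
- REQP has a unique solution, of rank two, with every constraint active;
- the optimal value of QP is strictly smaller than that of REQP.

*Lemma III:* For the disturbance (9), let $A$ be the matrix (4) with $Y=I/3$. Then $\ker B$ is spanned by a single unit vector $v$. The codes $c_0$ that admit a gap at every $\delta_\epsilon\in(0,\Delta(A))$ include a dense subset of the unit sphere of $v^\perp$.

*Proof:* See Appendix F.

**Theorem III:** For the disturbance (9), there are constants $K,\kappa$ such that the following hold for all sufficiently large $N$.

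1. For every $\sigma\in[K\sqrt{\log N/N},\ \kappa]$, some unit norm code with $\sigma_0\le\sigma$ admits a gap at every $\delta_\epsilon\in(0,\kappa\sigma^{1/3}]$.
2. There are unit norm codes, one for each $N$, that admit a gap at every $\delta_\epsilon\in(0,\kappa]$, although their peak autocorrelation sidelobes $\max_{k\ne0}|\chi(k,0)|$ tend to zero.

*Proof:* See Appendix G.

The first claim shows that the exponent $1/3$ cannot be increased. Every code has $\sigma_0\ge(2N+1)^{-1/2}$ (Appendix A), so the claim reaches within a factor of order $\sqrt{\log N}$ of that lower limit.

The codes in the second claim are small perturbations of a linear chirp. Thus sidelobes away from the zero-Doppler cut matter for exactness. The constructed codes need not have constant modulus.

## V. CONCLUSION

For analytic, positive definite spectra satisfying A1, the relaxation of [3] is exact whenever the similarity level exceeds a constant times the cube root of the reference code's peak ambiguity sidelobe. This order is sharp. Under A2, a threshold with some positive exponent also yields a global SDP solution of the joint CRB design problem.

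Several questions remain open: the best exponent for the joint bounds, the sharpness of $(\log N/N)^{1/3}$ for random codes, constants useful at short code lengths, and the extension to code-dependent clutter.

## APPENDIX

We use the following elementary properties of the triangular window:

$$\|g\|_1^2\le\frac{3L}2,\qquad\sum_n|g(n+1)-g(n)|^2\le\frac3{L^2},\qquad|\hat g(f)|\sin^2\pi f\le2L^{-3/2}.\tag{10}$$

We also use the Hanson–Wright inequality [14], applied to real and imaginary parts. For a vector $\varepsilon$ of independent uniform signs and a complex matrix $X$,

$$\Pr\{|\varepsilon^TX\varepsilon-\operatorname{tr}X|>s\}\le4\exp\left(-\kappa\min\left\{\frac{s^2}{\|X\|_F^2},\frac s{\|X\|}\right\}\right),\tag{11}$$

where $\kappa$ is absolute and $\|\cdot\|_F$ is the Frobenius norm.

### A. Proof of Proposition I

Parseval's identity gives $\sum_{k,l}|\chi(k,l)|^2=N$. Hence $\sigma_0^2\ge1/(2N+1)\ge N^{-2}$.

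Write $w_J(m)=\sum_{l=0}^{N-1}\omega_le^{j2\pi lm/N}$. The coefficients are samples of a Fejér kernel, so $\omega_l\ge0$, $\omega_0=J/N$, and $\sum_l\omega_l=w_J(0)=1$. In particular, $0\le w_J\le1$ and $w_N\equiv1$. Expanding $E$ gives the classical relation between spectrogram and ambiguity function [15]:

$$E=\sum_{k,l}\omega_l\,e^{-j2\pi(lm_0/N+fk)}\chi(k,l)\sum_ig(i)g(i-k)e^{-j2\pi li/N}.$$

The term $(k,l)=(0,0)$ equals $J/N$. The others total at most $\sigma_0\|g\|_1^2$ in modulus. This proves 1).

For $c_0=\varepsilon/\sqrt N$, we have $E=\varepsilon^TX\varepsilon/N$ with $X\succeq0$, $\operatorname{tr}X=J$, and $\|X\|\le\|g\|_1^2\le3L/2$. Thus $\|X\|_F^2\le3LJ/2$. Apply (11) with $s=J/2+KL\log N$. For large $K$, the failure probability is at most $4N^{-8}$.

Take a union bound over $J$, $L$, $m_0\bmod N$, and $N^2$ equally spaced frequencies. The total failure probability is at most $4N^{-3}\le1/N$. Finally, $E$ is a trigonometric polynomial in $f$ of degree below $2L$, bounded by $3L/2$. By Bernstein's derivative inequality, it changes by at most $19L^2/N^2\le19L/N$ between grid points. This proves 2). ∎

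### B. Proof of Lemma I

The optimal value $v_\star$ of RGP is attained, by compactness. Consider the open convex set

$$\mathcal O=\{G+P:\ G\in\mathcal K,\ G_{00}\ge v_\star,\ P\succ0\}.$$

It is disjoint from $G(\mathcal S)$. Hence there is a Hermitian $Y'\ne0$ with $\operatorname{tr}(Y'G(C))\le\operatorname{tr}(Y'O)$ for all $C\in\mathcal S$ and $O\in\mathcal O$.

Taking $P$ large shows that $Y'\succeq0$. Letting $P\to0$ shows that every solution of RGP maximizes $\operatorname{tr}(Y'G(C))$ over $\mathcal S$. For QP, the set $\mathcal O$ is invariant under changes of the off-diagonal entries, so $Y'$ is diagonal.

Now $D=[V_0c,V_1c,V_2c]\Lambda$, with $\Lambda=N^{-1/2}\operatorname{diag}(1,j2\pi N,1)$. Take $Y$ proportional to $\Lambda Y'\Lambda^\dagger$ in (4). Then every solution $\bar C$ of RGP maximizes $\operatorname{tr}(AC)$ over $\mathcal S$.

Since $\delta_\epsilon<1$, this last problem satisfies Slater's condition. There are therefore $\nu\in\mathbb R$ and $y\ge0$, common to all $\bar C$, with

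$$\nu I-A-yC_0\succeq0,\qquad(\nu I-A-yC_0)\bar C=0,\qquad y\,(\operatorname{tr}(\bar CC_0)-\delta_\epsilon)=0.$$

In particular, $\nu\ge\lambda_{\max}(A)$. If equality held, every $x$ in the range of $\bar C$ would satisfy $Bx\in\operatorname{span}\{c_0\}$. This would give $\operatorname{tr}(\bar CC_0)\le\Delta(A)<\delta_\epsilon$, a contradiction.

Hence $\nu>\lambda_{\max}(A)$, $y>0$, and $\bar C=\bar c\bar c^\dagger$ with $\bar c$ as in (5). Finally, $\bar c^\dagger c_0=\sqrt{\delta_\epsilon}$, so $\bar c$ is feasible for GP and no other phase rotation of it is. ∎

### C. Proof of Lemma II

We repeatedly use $1/N\le\sigma$ and $\rho\sigma L\le\eta$.

*Step 1: Toeplitz comparison.* Let $\tilde A$ be (4) with $\mathbf M$ replaced by $\mathcal T(S^{-1})$. We have

$$y^\dagger\mathbf My=\max_z\,[2\Re(z^\dagger y)-z^\dagger\mathcal T(S)z].$$

Allowing $z$ to range over all square-summable sequences on $\mathbb Z$ gives $\mathbf M\preceq\mathcal T(S^{-1})$. Since $Y\succeq0$, it follows that $A\preceq\tilde A$.

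Let $\mathcal L(\phi)$ denote convolution on $\mathbb Z$ with frequency response $\phi$, and let $\Pi$ project onto the indices $0,\dots,N-1$. From $\mathcal L(S)\mathcal L(S^{-1})=I$ we obtain

$$\mathbf M-\mathcal T(S^{-1})=\mathbf M\,\Pi\mathcal L(S)(I-\Pi)\mathcal L(S^{-1})\Pi.$$

The Fourier coefficients of $S^{-1}$ decay exponentially, and $\|\mathbf M\|\le K$. Therefore

$$\|(A-\tilde A)x\|\le K\eta\|x\|\quad\text{if $x$ is supported in }[L,N-1-L].\tag{12}$$

Put $A_t=\mathcal T(a(t,\cdot))$. There is an exponentially decaying sequence $d$, independent of $Y$ and $N$, such that

$$|\tilde A(n,n')|\le d(n-n'),$$

$$|(\tilde A-A_t)(n,n')|\le\rho\,(|t_n-t|+|t_{n'}-t|)\,d(n-n').$$

Using $|t_n-t|\le|t_{n'}-t|+|n-n'|/N$ and Young's inequality, we get

$$\|(\tilde A-A_t)x\|\le K\rho\,(h+1/N)\|x\|\quad\text{if $x$ is supported where }|t_n-t|\le h.\tag{13}$$

*Step 2: Localization.* We use a discrete form of IMS localization [16]. The sum $\sum_mx_m^\dagger\tilde Ax_m$ is obtained from $x^\dagger\tilde Ax$ by multiplying the entries at lag $k$ by $\sum_ng(n)g(n+k)$. By (10), this factor differs from $1$ by at most $3k^2/(2L^2)$. The two expressions thus differ by at most $K\eta\|x\|^2$.

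Apply (13) to each $x_m$, with $t=t_m$ and $h=L/N$. Since $A\preceq\tilde A$,

$$x^\dagger Ax\le\sum_m\int a(t_m,f)|\hat x_m(f)|^2df+K\eta\|x\|^2.\tag{14}$$

In particular, $\lambda_{\max}(A)\le a_\star+K\eta$.

*Step 3: Approximate null vectors.* Let $(t_\star,f_\star)$ maximize $a$, and put $J=\lceil6\sigma LN\rceil$. Then $2J+4L+1\le19\sigma LN<N$. Let $m_0$ be an integer in $[J+2L,\ N-1-J-2L]$ closest to $Nt_\star$. Define

$$(Fz)(n)=e^{j2\pi f_\star n}\sum_{|m-m_0|<J}g(n-m)z(m).$$

By (10), $\|F\|^2\le3L/2$. Every vector $Fz$ is supported in $[L,N-1-L]$, at indices with $|t_n-t_\star|\le19\sigma L$. Hence (12) and (13) give

$$\|(A-A_{t_\star})Fz\|\le K\eta\|Fz\|.\tag{15}$$

The function $b(t_\star,\cdot)$ is nonnegative, vanishes at $f_\star$, and has a uniformly bounded second derivative. Therefore

$$b(t_\star,f)\le K\sin^2\pi(f-f_\star).\tag{16}$$

For a column $x$ of $F$, (16) and the second bound in (10) give $x^\dagger A_{t_\star}x\ge a_\star-K\eta$. By (15), $\lambda_{\max}(A)\ge a_\star-K\eta$. Together with (14) and (2), this proves the eigenvalue estimate and (7).

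The Fourier transform of $Fz$ is $\hat g(f-f_\star)\hat z(f-f_\star)$. Thus (16) and the third bound in (10) give $\|(a_\star I-A_{t_\star})F\|\le KL^{-3/2}$. Combining this with (15) and the eigenvalue estimate yields

$$\|BF\|\le K\eta\sqrt L.$$

*Step 4: The overlap.* Let $\|x\|=1$ and $Bx=\xi c_0$. By the choice of $m_0$, only the central triangle of $w_J(\cdot-m_0)$ meets the indices where $e(m,f_\star)\ne0$. Therefore (3) gives

$$\|F^\dagger c_0\|^2\ge E\ge J/(2N)-2\sigma L\ge\sigma L.$$

Since $\xi F^\dagger c_0=(BF)^\dagger x$, we conclude that $|\xi|^2\le K\eta^2/\sigma$.

Put $q=|x^\dagger c_0|$, so that $x^\dagger Bx\le|\xi|q$. Apply the Cauchy–Schwarz inequality to (2) with weight $b+\theta$, and then use (7). This gives

$$q^2\le(|\xi|q+K\theta)\,\Phi(\theta).$$

Hence $q^2\le|\xi|^2\Phi(\theta)^2+2K\theta\Phi(\theta)$, which proves (8). ∎

### D. Proof of Theorem I

Because $\delta_\epsilon<1$, enlarging $K$ lets us assume $\sigma\le1/20$. Let $Y$ be diagonal, and put $\rho=Y_{11}$ and $w=Y_{22}$. Then

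$$a(t,f)=(1-w)r(f)+wr_s(f)-\rho(1-t^2)r(f).$$

We claim there is a set $\Omega$ of at most $K$ frequencies such that

$$b(t,f)\ge\kappa\left[\rho(1-t)+\operatorname{dist}(f,\Omega)^2\right].\tag{17}$$

Fix $w_0$. By A1, the function $a(1,\cdot)$ has finitely many global maximizers at $w=w_0$. Choose small disjoint arcs around them. For $w$ near $w_0$, each arc contains one critical point, and the second derivative is at most $-\kappa$ on it. Outside the arcs, the function is at least $\kappa$ below its maximum. Let $\Omega$ consist of these critical points. Since $r\ge\kappa$, inequality (17) follows near $w_0$. Compactness of $[0,1]$ makes the constants uniform.

Choose

$$L=\left\lfloor\min\{(\sigma\rho)^{-1/3},\ (20\sigma)^{-1}\}\right\rfloor,$$

where the first term is infinite if $\rho=0$. Then (6) holds. According to which term is smaller, either $\rho\ge1/(8\sigma L^3)$ or $\eta\ge1/(40\sigma L^3)$. In both cases,

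$$\rho+\eta\ge1/(40\sigma L^3).\tag{18}$$

Let $J=\lceil6\sigma LN\rceil$. On any $J$ consecutive integers, a translate of $w_J$ is at least $1/2$. By (3), the sum of $e(m,f)$ over such a block is at most $KJ/N$.

Only the indices $-L<m<N+L$ contribute. Cover them by the blocks $[N-iJ,\ N-(i-1)J)$, $i\ge0$. On block $i\ge1$, we have $1-t_m\ge\min\{1,(i-1)J/N\}$. Treat the first two blocks and the last one separately, and compare the rest with an integral. For every $z>0$, this gives

$$\sum_m\frac{e(m,f)}{\rho(1-t_m)+z}\le K\left[\frac{\sigma L}z+\int_0^1\frac{du}{\rho u+z}\right].$$

Take $z=\operatorname{dist}(f,\Omega)^2+\eta$ and integrate over $f$. Using (17), then (18) and $\sigma L\le1$, we obtain

$$\Phi(\eta)\le K\left[\sigma L^2+(\rho+\eta)^{-1/2}\right]\le K\sqrt{\sigma L^3}.$$

Now (8), with $\theta=\eta$, gives

$$\Delta(A)\le K\left[1/L+\sqrt{\sigma/L}\right]\le K/L\le K\sigma^{1/3}.$$

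This holds for every diagonal $Y$, so Lemma I completes the proof. ∎

### E. Proof of Theorem II

We may assume $\sigma\le20^{-3/2}$. Take $\rho=1$ and $L=\lfloor\sigma^{-1/3}\rfloor$. Then (6) holds and $\eta\le4\sigma^{2/3}$.

The function $a$ is quadratic in $t$, with leading coefficient $Y_{11}r(f)\ge0$. Hence

$$b(t,f)\ge\min\{b(0,f),\ b(1,f)\}.\tag{19}$$

For $i=0,1$, write $a(i,f)=\operatorname{tr}(Z_iS^{-1}(f))$ with $Z_i=H_iYH_i^\dagger$. The kernels of $H_0$ and $H_1$ intersect trivially, so $\operatorname{tr}(Z_0+Z_1)\ge\kappa$. Thus $a_\star\ge\kappa_0$ for a constant $\kappa_0>0$.

We claim there is an integer $k\ge2$, independent of $Y$, such that

$$\operatorname{meas}\{f:\ b(i,f)\le s\}\le Ks^{1/k}\qquad(s>0,\ i=0,1).\tag{20}$$

It suffices to treat $s\le\min(1,\kappa_0/2)$. If the set is nonempty, then $\kappa\le\operatorname{tr}Z_i\le K$. So $Z_i$ belongs to a fixed compact family of matrices covered by A2.

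For each $Z$ in this family and each $f$, analyticity and A2 provide a nonzero derivative of $\operatorname{tr}(ZS^{-1}(f))$ of some positive order. This derivative stays bounded away from zero on a product neighborhood of $(Z,f)$. Take a finite cover by such neighborhoods, and let $k\ge2$ bound the orders that occur.

Now use the standard sublevel estimate [17]: if a real function satisfies $|\phi^{(l)}|\ge\kappa$ on an interval, with $l\ge1$, then $\{|\phi|\le s\}$ has measure at most $K_l(s/\kappa)^{1/l}$ there. Summing over the cover proves (20).

Taking $J=N$ in (3) gives $\sum_me(m,f)\le2$. By (19) and (20),

$$\Phi(\theta)\le K\int_0^\infty\frac{s^{1/k}\,ds}{(s+\theta)^2}\le K\theta^{1/k-1}.$$

Thus (8) becomes

$$\Delta(A)\le K\left[\sigma^{1/3}\theta^{2/k-2}+\theta^{1/k}\right].$$

The choice $\theta=4\sigma^{k/(6k-3)}\ge\eta$ gives $\Delta(A)\le K\sigma^{1/(6k-3)}$. Lemma I proves the theorem with $\gamma=1/(6k-3)$. ∎

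### F. Proof of Lemma III

*Step 1: The top eigenvector.* The inverse covariance of a first-order autoregressive process is tridiagonal. Hence, for (9), the matrices $P_i=V_i^\dagger\mathbf MV_i$ are tridiagonal. Their $(n,n+1)$ entries are $-1/2$, $-t_nt_{n+1}/2$, and $j/2$ for $i=0,1,2$. They are positive multiples of $R$, $R_t$, and $R_s$, and $A=(P_0+P_1+P_2)/3$.

The entries $A(n,n+1)=(-1-t_nt_{n+1}+j)/6$ are nonzero, and conjugation by a diagonal unitary matrix makes them positive. By the Perron–Frobenius theorem, the top eigenvalue of $A$ is simple. Its unit eigenvector $v$ satisfies

$$v^*(n)A(n,n+1)v(n+1)>0\qquad(0\le n\le N-2).$$

Suppose $v$ is also an eigenvector of $P=x_1P_1+x_2P_2$, with $x_1,x_2$ real. Multiply row $n$ of the eigenvalue equation by $v^*(n)$ and take imaginary parts. Induction from $n=0$ shows that $v^*(n)P(n,n+1)v(n+1)$ is real for every $n$. Hence $P(n,n+1)/A(n,n+1)$ is real. The case $n=0$ forces $x_2=0$, and then $n=1$ forces $x_1=0$.

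It follows that the projections of $R_tv$ and $R_sv$ onto $v^\perp$ are linearly independent over $\mathbb R$. Consequently, the Hermitian form

$$\psi(u)=\Im\left[(v^\dagger R_tu)(v^\dagger R_su)^*\right]$$

is not identically zero on $v^\perp$. It is therefore nonzero on a dense subset.

*Step 2: The rank-two solution.* For a unit vector $c_0\in v^\perp$, let $u\in v^\perp$ solve $Bu=c_0$, and put $\bar u=u/\|u\|$. Then

$$\Delta(A)=|\bar u^\dagger c_0|^2=(u^\dagger c_0)^2/\|u\|^2.\tag{21}$$

By Step 1, $\psi(u)\ne0$ for a dense set of such $c_0$. Fix one of them.

Put $y=1/(u^\dagger c_0)>0$ and $Z=B-yC_0$. The inequality $|u^\dagger Bx|^2\le(u^\dagger Bu)(x^\dagger Bx)$ shows that $Z\succeq0$. Its kernel is $\operatorname{span}\{v,\bar u\}$. The Hermitian matrices of trace one supported on this kernel are

$$C(s,\zeta)=(1-s)vv^\dagger+s\,\bar u\bar u^\dagger+\zeta\bar uv^\dagger+\zeta^*v\bar u^\dagger,\qquad s\in\mathbb R,\ \zeta\in\mathbb C.$$

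Consider the affine map

$$(s,\zeta)\mapsto\big(\operatorname{tr}(CR_t),\ \operatorname{tr}(CR_s),\ \operatorname{tr}(CC_0)\big).\tag{22}$$

It is a bijection onto $\mathbb R^3$. Indeed, its third coordinate is $s\Delta(A)$, and the first two then determine $\zeta$ because $\psi(u)\ne0$.

Given $0<\delta_\epsilon<\Delta(A)$, let $\bar C=C(\delta_\epsilon/\Delta(A),0)$, which is positive semidefinite of rank two. Set $\delta_t=\operatorname{tr}(\bar CR_t)$ and $\delta_s=\operatorname{tr}(\bar CR_s)$. Both are positive, because $R_s\succ0$ and $R_t\succeq0$ has nullity one.

Write $A=\mu_0R+\mu_1R_t+\mu_2R_s$, with all $\mu_i>0$. Every $C$ feasible for REQP satisfies

$$\mu_0\operatorname{tr}(CR)\le\lambda_{\max}(A)-\mu_1\delta_t-\mu_2\delta_s-y\delta_\epsilon.$$

Equality holds exactly when $ZC=0$ and all three constraints are active. Since (22) is injective, $\bar C$ is the unique solution.

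Now move from $\bar C$ in the direction that (22) sends to $(1,1,1)$, until the matrix has rank one. After a phase rotation, this yields a strictly feasible code for QP. Finally, QP attains its optimum and REQP has no rank-one solution, so their values differ. ∎

### G. Proof of Theorem III

Take $A$ from Lemma III. Let $\beta_i$ be the eigenvalues of $B$, with orthonormal eigenvectors $v_i$. Let $n(s)$ count the eigenvalues that are at most $s$.

*Step 1: Counting eigenvalues.* For $5\le L\le N^{1/3}$, apply (7) with $\rho=1$ and with $L^{-3}$ in place of $\sigma$. By Markov's inequality, each $v_i$ with $\beta_i\le\eta$ has at least half of its spectrogram energy in the set

$$\{(m,f):\ -L<m<N+L,\ b(t_m,f)\le K\eta\}.$$

By (17), this set has measure at most $K(N\eta+L)\sqrt\eta\le KN\eta^{3/2}$, with counting measure in $m$. By Bessel's inequality, the spectrograms of all the $v_i$ sum to at most $1$ at each point. Hence $n(\eta)\le KN\eta^{3/2}$.

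Taking $L=\lfloor s^{-1/2}\rfloor$, and noting that the case $s>1/25$ is trivial, we obtain

$$n(s)\le KNs^{3/2}\qquad(s\ge N^{-2/3}).\tag{23}$$

*Step 2: The first claim.* Choose $\beta=\kappa\sigma^{2/3}$, with $\kappa$ small enough that (23) gives $n(\beta)\le\sigma N/4$. For large $N$, the requirement $\beta\ge N^{-2/3}$ is met. Put $N'=N-n(\beta)\ge3N/4$, and define

$$c_0=N'^{-1/2}\sum_{\beta_i>\beta}\varepsilon_iv_i,$$

where the $\varepsilon_i$ are independent uniform signs.

For $(k,l)\ne(0,0)$, we have $\chi(k,l)=c_0^\dagger Uc_0$ with $\|U\|\le1$ and $\operatorname{tr}U=0$. Its mean therefore has modulus at most $n(\beta)/N'\le\sigma/3$. By (11), a deviation above $\sigma/3$ has probability at most $4e^{-\kappa\sigma^2N}$. There are fewer than $2N^2$ pairs $(k,l)$. So, for $\sigma\ge K\sqrt{\log N/N}$, some choice of signs gives $\sigma_0\le2\sigma/3$.

For any choice of signs, the vector $u$ in (21) satisfies $u^\dagger c_0\ge1/\|B\|\ge\kappa$. Moreover, by (23),

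$$\|u\|^2=\frac1{N'}\sum_{\beta_i>\beta}\beta_i^{-2}\le\frac2{N'}\int_\beta^\infty\frac{n(s)}{s^3}\,ds\le K\sigma^{-1/3}.$$

Thus $\Delta(A)\ge\kappa\sigma^{1/3}$. Both $\sigma_0$ and (21) are continuous on the unit sphere of $v^\perp$. A small perturbation of $c_0$, supplied by Lemma III, proves the first claim.

*Step 3: The second claim.* Let $q(n)=N^{-1/2}e^{j\pi n^2/N}$. For $0<k<N$, put $k'=\min(k,N-k)$. The autocorrelation of $q$ at lag $k$ has modulus

$$\frac{|\sin(\pi k'^2/N)|}{N\sin(\pi k'/N)}\le\min\left\{\frac{k'}N,\ \frac1{2k'}\right\}\le(2N)^{-1/2}.$$

The matrix $A$ is tridiagonal, and $q(n\pm1)=q(n)e^{\pm j2\pi t_n}(1+O(1/N))$ at interior indices. Hence, for any Lipschitz function $\phi$, it maps $(\phi(t_n)q(n))_n$ to $(a(t_n,t_n)\phi(t_n)q(n))_n$, up to an error of norm $o(1)$. By induction,

$$q^\dagger A^iq\to\int_0^1a(t,t)^i\,dt\qquad(i=0,1,2,\dots).$$

Since $\|A\|\le K$, the spectral measure of $A$ at $q$ converges weakly to the law of $a(t,t)$, with $t$ uniform on $[0,1]$.

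The maximum $a_\star$ is attained only at $t=1$, and

$$a(1,f)=\tfrac54-\tfrac13(2\cos2\pi f+\sin2\pi f)$$

is not maximal at $f=1$. Therefore $\beta'=\tfrac12\,[a_\star-\max_ta(t,t)]$ is positive. Lemma II also gives $\lambda_{\max}(A)\to a_\star$. It follows that the component of $q$ along the eigenvectors with $\beta_i\le\beta'$ tends to zero.

Remove that component and normalize. The resulting code lies in $v^\perp$ and is within $o(1)$ of $q$. By (21), it has $\Delta(A)\ge(\beta'/\|B\|)^2\ge\kappa$. A further perturbation of size $o(1)$, supplied by Lemma III, completes the proof. ∎
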